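# The Price of Handling Polyhedral Constraints Softly in Dual Consensus ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal dual consensus ADMM (PDC-ADMM) of Chang spares each agent the projection onto its local polyhedron by moving the constraints into penalty terms. Its speed then depends on how the polyhedron is described. We ask whether a better description can always remove this dependence, and we prove that it cannot. We give a cone with $2n+1$ facets on which ADMM with exact projections has error at most $k2^{-k}$ after $k$ rounds, at $O(n\log n)$ operations per round. When this cone is handled softly, the number of rounds per digit of accuracy, multiplied by the square root of the condition number of the local subproblem, is $2^{\Omega(n)}$. The bound holds for all fixed penalty matrices and all initial points. It also holds for every reformulation by any number of auxiliary variables, convex functions of boundedly many variables, second-order cones, and semidefinite cones of up to exponential order. It follows from a theorem that involves no algorithm: no such reformulation has a stable choice of primal-dual solutions. Finally, for every simple polyhedron, we determine the optimal warm-start cost over all separable reformulations up to a factor polynomial in the size, and we show that the original PDC-ADMM attains it.

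## I. Introduction

Load control, network flow and constrained regression lead to multi-agent problems of the form

$$
{\sf (P)}\qquad \min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N E_ix_i=q,\qquad C_ix_i\preceq d_i,\quad x_i\in\mathcal S_i\ \ \forall i,
$$

where each $\mathcal S_i$ is a simple set. In the dual consensus ADMM (DC-ADMM) [1], every agent solves a subproblem over its polyhedron in every round. Chang's PDC-ADMM [2] gives the inequalities a multiplier and a penalty term, so that only simple sets remain in the subproblem. The experiments in [2] show a favorable tradeoff between communication and computation. They raise a basic question: can a polyhedron always be handled softly at little cost?

The known lower bounds concern a given description of the constraints. Oracle bounds are available for bilinear saddle-point problems [3], for sharp linear programs [4], and for decentralized problems with coupled and local equality constraints [5]. They apply to methods that access the constraint matrix through matrix-vector products. An agent, however, owns its constraints and may rewrite them before the iterations begin. For local equalities, orthonormalizing the rows removes the condition number of $C_i$ altogether.

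For inequalities, much effort has gone into finding good descriptions. Examples are metric selection for ADMM [6], optimal diagonal rescaling [7], central-path rescaling [8], and the choice of which constraints to keep in the projection [9]. Extended formulations are far more general, since they add variables and cones. Their theory bounds the *size* of a formulation through factorizations of the slack matrix and communication complexity [10]–[12]. It also shows that the factors can be rescaled to have small norms [13]. To our knowledge, no earlier result bounds the convergence rate simultaneously for all extended formulations of a polyhedron.

Our contributions are as follows.

- We give a cone with few facets whose ill-conditioning survives linear, second-order cone and semidefinite lifting, and lifting by arbitrary low-dimensional convex pieces (Theorem 1). There is no limit on the number of pieces.
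- We deduce an exponential tradeoff between communication and local conditioning for PDC-ADMM on all these reformulations (Theorem 2). It is tight up to polynomial factors. A companion bound covers averaging, anchoring and scheduled restarts.
- For every polyhedron, we bound the best warm-start cost over separable reformulations from both sides in terms of one angle (Theorem 3). For simple polyhedra, the method of [2] is optimal up to a factor polynomial in the size.

Section II gives the model. Section III presents the exponential lower bound, and Section IV treats arbitrary polyhedra. Section V concludes. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|x\|_A^2=x^TAx$, and $\mathbf I$ is the identity matrix. The projection onto $\mathcal X$ is $\Pi$, and $\mathcal X^\circ$ is the polar of a cone $\mathcal X$. Logarithms are to base 2.

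## II. Test Problem, Reformulations and Assumptions

### A. Test Problem

Two agents joined by a reliable link suffice for our purposes. Agent 1 owns a polyhedron $\mathcal X=\{x\in\mathbb R^K: Cx\preceq d\}$, and agent 2 owns a private vector $v$. They solve

$$
{\sf (P}_v{\sf )}\qquad \min\ \tfrac12\|x_2-v\|^2\quad\text{s.t.}\quad x_1-x_2=0,\quad x_1\in\mathcal X .
$$

This is load control with one customer and a quadratic imbalance cost. The solution is $x_1=x_2=\Pi(v)$. The network and the objective are perfectly conditioned, so any difficulty comes from $\mathcal X$.

### B. Reformulations and Assumptions

A *formulation* of $\mathcal X$ consists of a closed proper convex function $h$ on a Euclidean space, matrices $E,A$ and a vector $a$, such that

$$
\min_u\{h(u): Eu=x,\ Au=a\}=\begin{cases}0\ \text{(attained)},&x\in\mathcal X,\\ +\infty,&x\notin\mathcal X.\end{cases}\tag{1}
$$

It may depend on $\mathcal X$ in any way, but not on $v$. The *facet formulation* used in [2] has $u=(x,r)$, $Eu=x$, $Au=Cx+r$ and $a=d$, with $h$ the indicator of $\{r\succeq0\}$.

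As in [2], we assume that multipliers exist.

**Assumption 1.** For every $v$ there are $u,z$ with

$$
Au=a,\qquad g\triangleq E^T(v-Eu)-A^Tz\in\partial h(u).\tag{2}
$$

We call $(u,g)$ a *solution pair* for $v$. In a conic formulation, $-g$ is the dual slack.

**Assumption 2.** The function $h$ is a sum $\sum_jh_j(u_j)$ over finitely many disjoint blocks of variables. Each $h_j$ is one of the following:

- (a) any closed proper convex function of at most $m$ variables;
- (b) the indicator of a positive semidefinite cone of order at most $n_S$, where $n_S\ge2$;
- (c) the indicator of a second-order cone of any dimension.

With $m=3$, this includes boxes, orthants, the 1-norm, and exponential and power cones.

### C. The Method

We allow matrix penalties $B\succ0$ and $\Gamma\succ0$, and a proximal matrix $\Theta\succeq0$. They are fixed over time and independent of $v$.

**Algorithm 1 (PDC-ADMM for ${\sf (P}_v{\sf )}$).** Given $w^0=(p^0,t^0,z^0,u^0)$, compute for $k=1,2,\dots$

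$$
\begin{aligned}
u^k&=\arg\min_u\Big\{h(u)+\tfrac12\|Eu-p^{k-1}+Bt^{k-1}\|^2_{B^{-1}}\\
&\qquad\qquad\quad+\tfrac12\|Au-a+\Gamma z^{k-1}\|_{\Gamma^{-1}}^2+\tfrac12\|u-u^{k-1}\|_\Theta^2\Big\},\qquad x_1^k=Eu^k,\\
x_2^k&=\arg\min_x\Big\{\tfrac12\|x-v\|^2+\tfrac12\|x-p^{k-1}-Bt^{k-1}\|_{B^{-1}}^2\Big\},\\
y_1^k&=t^{k-1}+B^{-1}(x_1^k-p^{k-1}),\qquad y_2^k=t^{k-1}-B^{-1}(x_2^k-p^{k-1}),\\
p^k&=p^{k-1}+\tfrac12B(y_1^k-y_2^k),\qquad t^k=\tfrac12(y_1^k+y_2^k),\\
z^k&=z^{k-1}+\Gamma^{-1}(Au^k-a).
\end{aligned}
$$

Each iteration is one communication round. The facet formulation with $B=2c\mathbf I$, $\Gamma=\tau\mathbf I$ and $\Theta=0$ gives [2, Algorithm 1]. DC-ADMM is the case where $h$ is the indicator of $\mathcal X$, $E=\mathbf I$, $\Theta=0$ and $A$ is absent.

The quadratic part of the first subproblem has Hessian

$$
H=E^TB^{-1}E+A^T\Gamma^{-1}A+\Theta .
$$

We assume $H\succ0$ and put $\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$. An accelerated proximal gradient method takes $O(\sqrt\kappa)$ steps per digit on this subproblem, so we use $\sqrt\kappa$ to measure the local cost of a round. A suitable $\Theta$ makes $\kappa=1$. This gives the linearized method, whose subproblem is a single proximal step. Rescalings that preserve the block types can be absorbed into the formulation.

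We measure only the error that agent 2 sees,

$$
\epsilon_k(v)=\|x_2^k-\Pi(v)\|.
$$

Its definition does not depend on the formulation or on any internal residual.

## III. An Exponential Lower Bound for All Reformulations

The hard polyhedron consists of big-$M$ capacity constraints:

$$
\mathcal X_{n,M}=\Big\{(\xi,b,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R:\ \ 0\le M\xi_i\le b_i\ \ \forall i,\quad M\sum_{i}\xi_i\le s\Big\}.
$$

It is easy when its constraints are kept hard.

**Proposition 1.** *Projection onto $\mathcal X_{n,M}$ takes $O(n\log n)$ arithmetic operations. DC-ADMM with $B=\mathbf I$ and $w^0=0$ satisfies $\epsilon_k(v)\le k2^{-k}\|v\|$.*

Throughout this section, $\mathcal X=\mathcal X_{n,M}$ and

$$
2\le M\le 2^{n/(4m+4)},\qquad \ell=n+1+\lceil\log n_S\rceil,\qquad \Lambda=\frac{M}{3000\,n^3\ell}.\tag{3}
$$

The map $\Pi$ is 1-Lipschitz. The first theorem says that the solutions of a reformulation cannot have comparable stability, however they are selected.

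**Theorem 1.** *Take any formulation of $\mathcal X_{n,M}$ satisfying Assumptions 1 and 2. For each $v$ in the unit ball, choose a solution pair $(u(v),g(v))$. Suppose that, within the unit ball,*

$$
\begin{aligned}
\|u(v)-u(v')\|&\le L_u\big(\|v-v'\|+1/M\big)&&\text{for } v,v'\in\mathcal X,\\
\|g(v)-g(v')\|&\le L_g\big(\|v-v'\|+1/M\big)&&\text{for } v,v'\in\mathcal X^\circ .
\end{aligned}\tag{4}
$$

*Then $L_uL_g\ge\Lambda$.*

The proof is in Appendix B. At scale $1/M$, the geometry of $\mathcal X$ encodes the function $\min\{|I\cap J|,s\}$ of two sets $I$ and $J$. Stable solution pairs would approximate this function by a sum of blockwise functions of one vector depending on $I$ and one depending on $J$. Such a sum is nearly uncorrelated with $(-1)^{|I\cap J|}$, whereas the encoded function is not.

The second theorem shows that fast convergence at agent 2 would force this stability.

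**Theorem 2.** *Take any formulation of $\mathcal X_{n,M}$ satisfying Assumptions 1 and 2. Run Algorithm 1 with any $B,\Gamma,\Theta$ and any $w^0$ independent of $v$. Then, for every integer $k_0\ge0$,*

$$
\sqrt\kappa\,\Big(k_0+M\sup_{\|v\|\le1}\sum_{k>k_0}\epsilon_k(v)\Big)\ \ge\ \Lambda.\tag{5}
$$

*In particular:*

*(i) If $\epsilon_k(v)\le C_0\,2^{-k/T}$ for all $k\ge1$ and $\|v\|\le1$, where $C_0,T\ge1$, then*

$$
T\sqrt\kappa\ \ge\ \frac{\Lambda}{\log(8C_0M)}.
$$

*(ii) There are $\|v\|\le1$ and $k>\Lambda/(2\sqrt\kappa)$ with*

$$
\epsilon_k(v)\ \ge\ \frac{1}{12000\,n^3\ell\,\sqrt\kappa\;k\log^2(2k)}.
$$

To include the usual acceleration devices, let $\Phi_v$ denote one iteration of Algorithm 1. Call $w=(Eu,\,Eu-v,\,z,\,u)$ an *equilibrium* for $v$ if (2) holds. Equilibria are fixed points of $\Phi_v$. We measure distance to them in the seminorm of the standard convergence analysis,

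$$
\|w\|_G^2=2\|p\|_{B^{-1}}^2+2\|t\|_B^2+\|z\|_\Gamma^2+\|u\|_\Theta^2 .
$$

**Corollary 1.** *In the setting of Theorem 2, let each $w^k$ instead be a convex combination of the points $w^j$ and $2\Phi_v(w^j)-w^j$, $j<k$, with weights independent of $v$. Then, for every $1\le k<\Lambda/\sqrt\kappa$, there is $\|v\|\le1$ for which $w^k$ has $G$-distance at least $\sqrt k/(2M)$ from every equilibrium.*

This covers over-relaxation, averaging, Halpern anchoring and restarts on a fixed schedule. Theorem 2, Corollary 1 and Proposition 1 are proved in Appendix C.

**Remark 1.** Take $M=2^{n/(4m+4)}$ and $n_S\le2^n$. For fixed $m$, we have $\Lambda=2^{\Omega(n)}$. Thus polynomially conditioned subproblems require exponentially many rounds, while DC-ADMM needs $O(\log(1/\epsilon))$ rounds for accuracy $\epsilon$. By (ii), after exponentially large work $k\sqrt\kappa$, the error is still at least $1/(k\sqrt\kappa)$ up to logarithmic factors. The dimension here is only logarithmic in the work. Moreover, $\Lambda$ remains superpolynomial for $m=o(n/\log n)$. Even free projections onto arbitrary convex sets of that dimension do not help.

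**Remark 2.** Large coefficients are not the cause. For $M=2^j$, consider the cone

$$
b^{i-1}=2b^i,\quad s^{i-1}=2s^i\quad(1\le i\le j),\qquad 0\preceq\xi\preceq b^j,\qquad \textstyle\sum_i\xi_i\le s^j .
$$

It has $O(n\log M)$ variables and coefficients in $\{0,\pm1,\pm2\}$. Theorems 1 and 2 hold for it with the same $\Lambda$, as noted at the end of Appendix B.

## IV. The Optimal Cost for a Given Polyhedron

Now let $\mathcal X\subset\mathbb R^K$ be any full-dimensional polyhedron with $P$ facets and at least one vertex. Define

$$
\delta=\min|\langle\nu,e\rangle|.
$$

The minimum is over all vertices, all unit edge directions $e$ at the vertex, and all unit normals $\nu$ of facets that contain the vertex but not the edge. For a simple polyhedron, in which every vertex lies on exactly $K$ facets, this is the local $\delta$-distance used to analyze the simplex method [14].

In load control, the problem is solved repeatedly with slightly changed data. We therefore define the *settling time* of Algorithm 1 as

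$$
T_{\rm s}=\lim_{\rho\downarrow0}\ \sup\ \frac{\sum_{k\ge1}\epsilon_k(v)}{\|v-v'\|}.
$$

The supremum is over $0<\|v-v'\|\le\rho$ and over initial states that are equilibria for $v'$.

**Theorem 3.**

*(i) Take any formulation satisfying Assumption 1 in which $h$ is a sum of univariate functions. For all $B,\Gamma,\Theta$,*

$$
T_{\rm s}\sqrt\kappa\ge\frac1{2\delta}.
$$

*(ii) Put $L_0=\sqrt{PK}/\delta$ if $\mathcal X$ is simple, and $L_0=3\sqrt P K^2/\delta^2$ otherwise. Use the facet formulation with one row of norm $1/\sqrt P$ per facet, and take $B=\mathbf I$, $\Gamma=\mathbf I/(3L_0^2)$ and $\Theta=0$. Then*

$$
T_{\rm s}\le8,\qquad \sqrt\kappa\le5L_0 .
$$

The proof is in Appendix D. For every simple polyhedron, the original PDC-ADMM with this penalty has constant settling time. It also minimizes $T_{\rm s}\sqrt\kappa$ over all separable reformulations to within a factor $80\sqrt{PK}$.

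**Remark 3.** The cone $\mathcal X_{n,M}$ is simple, with $\delta=(1+nM^2)^{-1/2}$. On a cone, the recursions in Appendix D hold from $w^0=0$ and give $\epsilon_k(v)=O(k^22^{-k})\|v\|$. Taking $k_0=O(n)$ then makes the left side of (5) $O(n^{5/2}M)$. Hence (5) is tight up to a factor polynomial in $n$ and $\log n_S$.

**Remark 4.** A small angle alone does not imply Theorem 1. The wedge $\{(\xi,b):b\ge|\xi|/M\}$ has $\delta\le2/M$. Formulate it as

$$
\xi=u_1-u_2,\qquad b=(u_1+u_2)/M+u_3,\qquad u\succeq0 .
$$

With $(\xi,b)=\Pi(v)$, the solution pair $u=(\xi_+,\xi_-,b-|\xi|/M)$, $g=E^T(v-\Pi(v))$ is Lipschitz uniformly in $M$. So lifting can stabilize an ill-conditioned polyhedron. Theorem 1 identifies a high-dimensional obstruction to doing so.

## V. Conclusions

Handling a polyhedron softly can be exponentially more expensive than projecting onto it, and rewriting the polyhedron with standard convex building blocks does not close the gap. Among separable reformulations of a simple polyhedron, the facet description in [2] is already nearly optimal for warm starts.

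The results concern formulations and penalties chosen before the other agent's data are seen. They do not cover penalties that change during the run, or instance-dependent rescaling as in [8]. Also, $\sqrt\kappa$ measures the conditioning of the subproblem and is not a lower bound for every inner solver. For the linearized method, where $\kappa=1$, the bounds count the actual proximal steps.

## Appendix A: Two Basic Lemmas

**Lemma 1.** *If $(u,g)$ is a solution pair for $v$, then $h(u)=0$ and $Eu=\Pi(v)$. If $(u',g')$ is a solution pair for $v'$ and $v'-\Pi(v')$ is normal to $\mathcal X$ at $\Pi(v)$, then $g'\in\partial h(u)$.*

*Proof.* Since $h(u)$ is finite, (1) gives $x=Eu\in\mathcal X$ and $h(u)\ge0$. For $x'\in\mathcal X$, apply the subgradient inequality to a minimizer in (1). This gives

$$
0\ge h(u)+\langle v-x,x'-x\rangle .
$$

Hence $h(u)=0$ and $x=\Pi(v)$. For the second claim, $h(u)=h(u')$ and

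$$
\langle g',u-u'\rangle=\langle v'-\Pi(v'),\Pi(v)-\Pi(v')\rangle=0 .
$$

So the affine minorant of $h$ defined by $g'$ at $u'$ also touches $h$ at $u$. ∎

The next lemma is the usual proximal-point inequality for ADMM (see [15]), applied to two runs with different data $v,v'$. A hat denotes the difference between the runs, and $\hat x^\star=\Pi(v)-\Pi(v')$. We call $v,v'$ *aligned* if $\langle\hat x^\star,\hat v-\hat x^\star\rangle=0$. This holds when both lie in $\mathcal X$, and also when they have the same projection.

**Lemma 2.**

*(a) Any two runs satisfy*

$$
\|\hat w^k\|_G^2-\|\hat w^{k-1}\|_G^2+\|\hat w^k-\hat w^{k-1}\|_G^2\le2\langle\hat x_2^k,\hat v-\hat x_2^k\rangle\le\tfrac12\|\hat v\|^2.\tag{6}
$$

*For aligned data, the middle term is at most $2\|\hat v\|\,\|\hat x_2^k-\hat x^\star\|$.*

*(b) Every run converges in $\|\cdot\|_G$ to an equilibrium.*

*(c) The solution pairs of any two equilibria, possibly for different data, satisfy*

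$$
\|\hat u\|\le\lambda_{\min}(H)^{-1/2}\|\hat w\|_G,\qquad\|\hat g\|\le\lambda_{\max}(H)^{1/2}\|\hat w\|_G .
$$

*Proof.* (a) The optimality conditions and the updates give

$$
\begin{gathered}
-E^Ty_1^k-A^Tz^k-\Theta(u^k-u^{k-1})\in\partial h(u^k),\qquad y_2^k=x_2^k-v,\\
x_1^k=p^k+B(t^k-t^{k-1}),\qquad x_2^k=p^k-B(t^k-t^{k-1}).
\end{gathered}\tag{7}
$$

Monotonicity of $\partial h$ yields

$$
\langle\hat x_1^k,\hat y_1^k\rangle+\langle\hat z^k,\Gamma(\hat z^k-\hat z^{k-1})\rangle+\langle\hat u^k,\Theta(\hat u^k-\hat u^{k-1})\rangle\le0.\tag{8}
$$

The second line of (7) yields

$$
\langle\hat x_1^k,\hat y_1^k\rangle-\langle\hat x_2^k,\hat y_2^k\rangle=2\langle\hat p^k,B^{-1}(\hat p^k-\hat p^{k-1})\rangle+2\langle\hat t^k,B(\hat t^k-\hat t^{k-1})\rangle .
$$

Combining these gives $\langle\hat w^k,\hat w^k-\hat w^{k-1}\rangle_G\le\langle\hat x_2^k,\hat v-\hat x_2^k\rangle\le\frac14\|\hat v\|^2$, which is (6).

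For aligned data, put $e=\hat x_2^k-\hat x^\star$. Then $\langle\hat x_2^k,\hat v-\hat x_2^k\rangle=\langle e,\hat v-2\hat x^\star\rangle-\|e\|^2$, and $\|\hat v-2\hat x^\star\|=\|\hat v\|$.

(b) Compare the run with an equilibrium for the same $v$. By (6), their $G$-distance is nonincreasing and $\|w^k-w^{k-1}\|_G\to0$. Thus $p^k,t^k,z^k,Eu^k,Au^k$ and $\Theta^{1/2}u^k$ are bounded. Since $H\succ0$, so is $u^k$. By (7) and the closedness of $\partial h$, any cluster point is an equilibrium. The $G$-distance to that equilibrium is nonincreasing, so it tends to zero.

(c) Since $E\hat u=\hat p$ and $A\hat u=0$, we have $\|\hat u\|_H\le\|\hat w\|_G$. Since $\hat g=-E^T\hat t-A^T\hat z$, the Cauchy–Schwarz inequality gives $\langle\hat g,u\rangle\le\|\hat w\|_G\|u\|_H$ for all $u$. ∎

## Appendix B: Proof of Theorem 1

Scaling the variable $u$ by a positive constant scales $g$ by its inverse and preserves the assumptions. So we may take $L_u=L_g=L$. Note that (3) implies $n\ge8$ and $m\le n$.

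Let $I,J$ be independent uniform subsets of $\{1,\dots,n\}$, and put $\chi=(-1)^{|I\cap J|}$. The matrix of values of $\chi$ is a Hadamard matrix, with spectral norm $2^{n/2}$. Hence, for vectors $\phi_I,\phi'_J$ in any Hilbert space,

$$
\big|\mathbb E\,\chi\,\langle\phi_I,\phi_J'\rangle\big|\le2^{-n/2}\big(\mathbb E\|\phi_I\|^2\big)^{1/2}\big(\mathbb E\|\phi'_J\|^2\big)^{1/2}.\tag{9}
$$

This is Lindsey's lemma, used as in the factorization-norm method of communication complexity [16].

### 1. Test vectors

Write $N=|I\cap J|$. Since $\Pr(N\ge1)\ge1/4$, some $i\in\{1,\dots,n\}$ has $\Pr(N=i)\ge1/(4n)$. We also have

$$
2\min\{N,i\}-\min\{N,i-1\}-\min\{N,i+1\}=\mathbf 1[N=i].
$$

So there is an integer $s_0\in[0,n+1]$ with

$$
|\mathbb E\,\chi\min\{N,s_0\}|\ge\frac1{16n}.\tag{10}
$$

For each $I,J$, choose $S\subseteq I\cap J$ of size $\min\{N,s_0\}$. With $\mathbf 1_I$ denoting the indicator vector of $I$, set

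$$
\begin{aligned}
x_I&=\tfrac1{2n}(0,\mathbf 1_I,s_0),&\qquad x_{IJ}&=\tfrac1{2n}(\mathbf 1_S/M,\mathbf 1_I,s_0),\\
\nu_J&=\tfrac1{2n}(\mathbf 1_J,0,-1/M),&\nu_{IJ}&=\begin{cases}\nu_J,&N>s_0,\\ \tfrac1{2n}(\mathbf 1_J,-\mathbf 1_J/M,0),&N\le s_0.\end{cases}
\end{aligned}
$$

The vectors $x_I,x_{IJ}$ lie in $\mathcal X$, and $\nu_J,\nu_{IJ}$ lie in $\mathcal X^\circ$. All have norm at most $2/3$. Moreover,

$$
\begin{gathered}
\|x_I-x_{IJ}\|\le1/M,\qquad\|\nu_J-\nu_{IJ}\|\le1/M,\\
\langle x_{IJ},\nu_{IJ}\rangle=0,\qquad\langle x_I,\nu_{IJ}\rangle=-\frac{\min\{N,s_0\}}{4n^2M}.
\end{gathered}\tag{11}
$$

Let $u^\circ=u(0)$ and $g^\circ=g(0)$. Define

$$
u_I=u(x_I)-u^\circ,\quad u_{IJ}=u(x_{IJ})-u^\circ,\quad g_J=g(\nu_J)-g^\circ,\quad g_{IJ}=g(\nu_{IJ})-g^\circ .
$$

By (4),

$$
\|u_I\|,\ \|g_J\|\le2L,\qquad\|u_I-u_{IJ}\|,\ \|g_J-g_{IJ}\|\le2L/M.\tag{12}
$$

We have $Eu_I=x_I$, $Au_I=0$ and $g_{IJ}-E^T\nu_{IJ}\in\operatorname{range}A^T$. Therefore $\langle u_I,g_{IJ}\rangle=\langle x_I,\nu_{IJ}\rangle$, and (10)–(11) give

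$$
|\mathbb E\,\chi\,\langle u_I,g_{IJ}\rangle|\ge\frac1{64n^3M}.\tag{13}
$$

Finally, for $x\in\mathcal X$ and $\nu\in\mathcal X^\circ$ in the unit ball, Lemma 1 gives

$$
g^\circ\in\partial h(u(x)),\qquad g(\nu)\in\partial h(u^\circ),\qquad g(\nu_{IJ})\in\partial h(u(x_{IJ})).\tag{14}
$$

These inclusions hold block by block.

### 2. Reduction to one block

**Lemma 3.** *Restrict all vectors to one block, and put*

$$
\alpha^2=\mathbb E\|u_I\|^2,\qquad\beta^2=\mathbb E\|g_J\|^2,\qquad\Delta^2=\|u_I-u_{IJ}\|^2+\|g_J-g_{IJ}\|^2 .
$$

*Then $|\mathbb E\,\chi\,\langle u_I,g_{IJ}\rangle|\le\ell\,\big(\mathbb E\Delta^2+9\alpha\beta/M^2\big)$.*

Sum this bound over the blocks. By (12) and Cauchy–Schwarz, the terms $\mathbb E\Delta^2$ add up to at most $8L^2/M^2$, and the terms $\alpha\beta$ to at most $4L^2$. With (13), we obtain

$$
\frac1{64n^3M}\le\frac{44\,\ell L^2}{M^2}.
$$

Hence $L^2\ge\Lambda$. It remains to prove Lemma 3 for each type of block.

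### 3. Blocks with at most $m$ variables

Put $\tilde h(u)=h_j(u^\circ+u)-h_j(u^\circ)-\langle g^\circ,u\rangle$. By (14), $\tilde h$ is nonnegative and vanishes at $0$, $u_I$ and $u_{IJ}$. Also,

$$
g_J,\,g_{IJ}\in\partial\tilde h(0),\qquad g_{IJ}\in\partial\tilde h(u_{IJ}).
$$

In particular, $\langle u_{IJ},g_{IJ}\rangle=0$.

Let $\psi(w)=\min_u\{\tilde h(u)+\frac12\|w-u\|^2\}$ be the Moreau envelope. It is convex and has a 1-Lipschitz gradient. If $g\in\partial\tilde h(u)$, then $\psi(u+g)=\tilde h(u)+\frac12\|g\|^2$ and $\nabla\psi(u+g)=g$. Define

$$
F(u,g)=\psi(u+g)-\psi(u)-\psi(g)+\psi(0).
$$

Here $\psi(0)=\psi(u_I)=0$ and $\psi(g_J)=\frac12\|g_J\|^2$. Expanding $\psi(u_I+g_J)$ at $u_{IJ}+g_{IJ}$ gives

$$
F(u_I,g_J)=\langle u_I,g_{IJ}\rangle-\tfrac12\|g_J-g_{IJ}\|^2+\mathrm{rem},\qquad0\le\mathrm{rem}\le\Delta^2 .
$$

Consequently,

$$
|F(u_I,g_J)-\langle u_I,g_{IJ}\rangle|\le\Delta^2.\tag{15}
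$$

Smoothness of $\psi$ also gives

$$
\|\nabla_uF\|\le\|g\|,\qquad\|\nabla_gF\|\le\|u\|,\qquad|F(u,g)|\le\|u\|\|g\|.\tag{16}
$$

Let $\theta=2^{-n/(2m+2)}$, so that $\theta\le M^{-2}$, and let $\eta=3n\theta$. We claim that

$$
|\mathbb E\,\chi F(u_I,g_J)|\le9n\theta\,\alpha\beta.\tag{17}
$$

Together with (15), this proves Lemma 3 for the block. If $\eta\ge1$ or $\alpha\beta=0$, then (17) follows from (16).

Otherwise, note that every entry of $u_I$ has magnitude at most $2^{n/2}\alpha$. Round each entry toward zero to the grid

$$
\{0\}\cup\{\pm2^{n/2}\alpha(1-\eta)^i:\ 0\le i\le\lceil n/\eta\rceil\},
$$

and call the result $\bar u_I$. The grid has at most $2n/\eta+5\le1/\theta$ points. Its least positive point is at most $2^{n/2}\exp(-n)\,\alpha\le\eta\alpha/\sqrt m$. Thus $\bar u_I$ takes at most $\theta^{-m}$ values, and

$$
\|\bar u_I\|\le\|u_I\|,\qquad\mathbb E\|u_I-\bar u_I\|^2\le2\eta^2\alpha^2 .
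$$

Round $g_J$ to $\bar g_J$ in the same way, with $\beta$ in place of $\alpha$. By (16), the two roundings change $\mathbb E\,\chi F$ by at most $2\sqrt2\,\eta\alpha\beta$.

Now apply (9) to the indicators of the events $\bar u_I=u$ and $\bar g_J=g$, and sum over the values $u,g$. This gives

$$
\begin{aligned}
|\mathbb E\,\chi F(\bar u_I,\bar g_J)|&\le2^{-n/2}\Big(\sum_u\|u\|\sqrt{\Pr(\bar u_I=u)}\Big)\Big(\sum_g\|g\|\sqrt{\Pr(\bar g_J=g)}\Big)\\
&\le2^{-n/2}\theta^{-m}\alpha\beta=\theta\alpha\beta .
\end{aligned}
$$

Since $6\sqrt2\,n+1\le9n$, we obtain (17).

### 4. Semidefinite blocks

On such a block, (14) says that $u(x)\succeq0$, $-g(\nu)\succeq0$, and

$$
u(x)g^\circ=u^\circ g(\nu)=u(x_{IJ})\,g(\nu_{IJ})=0 .
$$

Let $R$ be the orthogonal projector onto $\ker(u^\circ-g^\circ)=\ker u^\circ\cap\ker g^\circ$. The ranges of $R$, $u^\circ$ and $g^\circ$ form an orthogonal decomposition of the space. Each $u(x)$ is supported on the first two, and each $g(\nu)$ on the first and third. Therefore

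$$
U=Ru_IR,\quad U_*=Ru_{IJ}R,\quad Z=-Rg_JR,\quad Z_*=-Rg_{IJ}R
$$

are positive semidefinite and satisfy

$$
\langle U,Z_*\rangle=-\langle u_I,g_{IJ}\rangle,\qquad U_*Z_*=0 .
$$

The matrix $U$ depends only on $I$, and $Z$ only on $J$. Put $D=U-U_*$ and $D'=Z-Z_*$. Then $\|D\|^2+\|D'\|^2\le\Delta^2$ and

$$
UZ=DZ+UD'-DD'.\tag{18}
$$

Write $U=\sum_\lambda\lambda P_\lambda$ and $Z=\sum_\mu\mu Q_\mu$, where the sums run over the distinct eigenvalues, zero included. Define

$$
w_{\lambda\mu}=\operatorname{tr}(Q_\mu P_\lambda),\quad a_{\lambda\mu}=\operatorname{tr}(Q_\mu P_\lambda D),\quad b_{\lambda\mu}=\operatorname{tr}(Q_\mu P_\lambda D'),\quad c_{\lambda\mu}=\operatorname{tr}(Q_\mu P_\lambda DD').
$$

Multiplying (18) by $Q_\mu P_\lambda$ and taking traces gives

$$
\lambda\mu\,w_{\lambda\mu}=\mu\,a_{\lambda\mu}+\lambda\,b_{\lambda\mu}-c_{\lambda\mu}.\tag{19}
$$

Let $\varrho^2=\sum\min\{\lambda,\mu\}^2w_{\lambda\mu}$. We use two estimates.

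First, $w_{\lambda\mu}=\|P_\lambda Q_\mu\|^2$, so $|a_{\lambda\mu}|\le\sqrt{w_{\lambda\mu}}\,\|P_\lambda DQ_\mu\|$. The same holds for $b_{\lambda\mu}$ with $D'$. By Cauchy–Schwarz,

$$
\sum\min\{\lambda,\mu\}\big(|a_{\lambda\mu}|+|b_{\lambda\mu}|\big)\le\varrho(\|D\|+\|D'\|)\le\sqrt2\,\varrho\Delta.\tag{20}
$$

Second, let $f_\lambda,f'_\mu$ be Hilbert-space vectors with squared norms at most $\gamma$. The matrices $P_\lambda D$ are mutually orthogonal, and so are the matrices $Q_\mu D'$. Hence

$$
\Big|\sum\langle f_\lambda,f'_\mu\rangle c_{\lambda\mu}\Big|=\Big|\Big\langle\sum_\lambda f_\lambda\otimes P_\lambda D,\ \sum_\mu f'_\mu\otimes Q_\mu D'\Big\rangle\Big|\le\frac\gamma2\Delta^2.\tag{21}
$$

*Bounding $\varrho$.* Take $f_\lambda=f'_\lambda=\lambda^{-1}\mathbf 1_{[0,\lambda^2]}\in L^2(\mathbb R)$, with $f_0=0$. For positive $\lambda,\mu$, the inner product is $\min\{\lambda,\mu\}/\max\{\lambda,\mu\}$, and $\gamma=1$. Multiply (19) by these inner products and sum. By (20) and (21),

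$$
\varrho^2\le\sqrt2\,\varrho\Delta+\Delta^2/2 ,
$$

so $\varrho\le2\Delta$.

*Separating $I$ from $J$.* As $I$ and $J$ vary, at most $2^{n+1}n_S\le2^\ell$ distinct eigenvalues occur. Label them in increasing order by $\ell$-bit strings. Let $f_\lambda$ be the indicator vector of the strings $\pi$ for which $\pi0$ is a prefix of the label of $\lambda$. Define $f'_\mu$ in the same way with $\pi1$. Then

$$
\langle f_\lambda,f'_\mu\rangle=\mathbf 1[\lambda<\mu],\qquad\gamma=\ell .
$$

This is the standard dyadic factorization of triangular truncation (cf. [17]). Put

$$
F_{IJ}=\sum_{\lambda<\mu}\lambda\mu\,w_{\lambda\mu}=\Big\langle\sum_\lambda\lambda f_\lambda\otimes P_\lambda,\ \sum_\mu\mu f'_\mu\otimes Q_\mu\Big\rangle .
$$

The first vector depends only on $I$ and has squared norm at most $\ell\|u_I\|^2$. The second depends only on $J$ and has squared norm at most $\ell\|g_J\|^2$. By (9),

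$$
|\mathbb E\,\chi F_{IJ}|\le\ell\,2^{-n/2}\alpha\beta\le\ell\alpha\beta/M^2.\tag{22}
$$

On the other hand, $\langle U,Z_*\rangle=\langle D,Z\rangle-\langle D,D'\rangle$ and $\langle D,Z\rangle=\sum\mu\,a_{\lambda\mu}$. By (19),

$$
\langle D,Z\rangle-F_{IJ}=\sum_{\lambda\ge\mu}\mu\,a_{\lambda\mu}-\sum_{\lambda<\mu}\lambda\,b_{\lambda\mu}+\sum_{\lambda<\mu}c_{\lambda\mu}.
$$

Using (20), (21), $\varrho\le2\Delta$ and $\ell\ge10$, we get

$$
|\langle U,Z_*\rangle-F_{IJ}|\le\big(2\sqrt2+\tfrac\ell2+\tfrac12\big)\Delta^2\le\ell\Delta^2 .
$$

With (22), this proves Lemma 3 for the block. The order $n_S$ was used only to bound the number of distinct eigenvalues of each $U$ and $Z$.

### 5. Second-order cone blocks

Consider the cone $\{(w_0,w)\in\mathbb R\times\mathbb R^r:w_0\ge\|w\|\}$. Choose traceless real symmetric matrices $Y_1,\dots,Y_r$ of order $2^r$ that anticommute and satisfy $Y_i^2=\mathbf I$. Tensor products of the two real Pauli matrices and the identity provide them. Write $Y(w)=\sum w_iY_i$. The map

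$$
(w_0,w)\mapsto2^{-r/2}\big(w_0\mathbf I+Y(w)\big)
$$

is a linear isometry, and the image has eigenvalues $2^{-r/2}(w_0\pm\|w\|)$. It therefore sends complementary points of the cone to complementary semidefinite matrices, and Step 4 applies to the images.

The projector $R$ is now $0$, $\mathbf I$, or $(\mathbf I-Y(e))/2$ for a unit vector $e$. In the last case, anticommutation gives $RY(w)R=-\langle w,e\rangle R$. In every case, each $U$ and $Z$ has at most $2\le n_S$ distinct eigenvalues. This proves Lemma 3 and Theorem 1. ∎

The only properties of the cone used above are the membership and norms of the test vectors, and (11). For the cone in Remark 2, extend $x_I,x_{IJ}$ by $b^i=2^{-i}b$ and $s^i=2^{-i}s$, and pad $\nu_J,\nu_{IJ}$ with zeros. The norms grow by a factor at most $2/\sqrt3$, so they stay below 1, and (11) is unchanged.

## Appendix C: Proofs of Theorem 2, Corollary 1 and Proposition 1

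**Theorem 2.** Let $\sigma$ be the supremum in (5), which we may assume finite. By Lemma 2(b), the run for each $v$ converges to an equilibrium $w(v)$.

Let $v,v'$ be in the unit ball, both in $\mathcal X$ or both in $\mathcal X^\circ$. They are aligned, and $\hat w^0=0$. Sum (6), using the general bound for $k\le k_0$ and the aligned bound for $k>k_0$. This gives

$$
\|w(v)-w(v')\|_G^2\le\tfrac{k_0}2\|\hat v\|^2+4\sigma\|\hat v\|\le(k_0+M\sigma)\big(\|\hat v\|+1/M\big)^2 .
$$

By Lemma 2(c), condition (4) holds with $L_uL_g=\sqrt\kappa\,(k_0+M\sigma)$. Theorem 1 now gives (5).

For (i), take $k_0=\lceil T\log(C_0M)\rceil$. Then $M\sigma\le T/\ln2$, so $k_0+M\sigma\le T\log(8C_0M)$.

For (ii), take $k_0=\lfloor\Lambda/(2\sqrt\kappa)\rfloor$. Then (5) gives $\sigma\ge1/(6000n^3\ell\sqrt\kappa)$. The claim follows because $\sum_{k\ge1}1/(k\log^2(2k))\le1+\ln2<2$. ∎

**Corollary 1.** Let $\hat w^+=\Phi_v(w)-\Phi_{v'}(w')$. By Lemma 2(a),

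$$
\|2\hat w^+-\hat w\|_G^2=\|\hat w\|_G^2+4\langle\hat w^+,\hat w^+-\hat w\rangle_G\le\|\hat w\|_G^2+\|\hat v\|^2 .
$$

Convexity and induction give $\|\hat w^k\|_G\le\sqrt k\,\|\hat v\|$. If the claim failed for some $k$, we could choose equilibria with

$$
\|w(v)-w(v')\|_G\le\sqrt k\,(\|\hat v\|+1/M).
$$

Lemma 2(c) and Theorem 1 would then give $k\sqrt\kappa\ge\Lambda$, a contradiction. ∎

**Proposition 1.** To project $(\bar\xi,\bar b,\bar s)$, eliminate $b$ and $s$. It remains to minimize, over $\xi\succeq0$,

$$
\|\xi-\bar\xi\|^2+\|(M\xi-\bar b)_+\|^2+\big(M\textstyle\sum_i\xi_i-\bar s\big)_+^2 .
$$

The optimality conditions are $\vartheta=(M\sum_i\xi_i-\bar s)_+$ and

$$
\xi_i=\Big[\min\Big\{\bar\xi_i-M\vartheta,\ \frac{\bar\xi_i-M\vartheta+M\bar b_i}{1+M^2}\Big\}\Big]_+ .
$$

They form a monotone piecewise linear equation in $\vartheta$ with $O(n)$ breakpoints, which is solved by sorting.

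For any formulation with $B=\mathbf I$, put $\omega^k=p^k-t^k$ and $\zeta^k=p^k+t^k$. Algorithm 1 gives

$$
\begin{gathered}
y_1^k=x_1^k-\omega^{k-1},\qquad x_2^k=\tfrac12(v+\zeta^{k-1}),\\
\omega^k=\tfrac12(\omega^{k-1}+v),\qquad\zeta^k=\tfrac12(\zeta^{k-1}+2x_1^k-\omega^{k-1}).
\end{gathered}\tag{23}
$$

Let $\beta_k=\|\zeta^k-(2\Pi(v)-v)\|$, so that $\epsilon_k(v)=\beta_{k-1}/2$. For DC-ADMM, $x_1^k=\Pi(\omega^{k-1})$. The map $2\Pi-\mathbf I$ is nonexpansive and fixes $0$. Starting from zero, we therefore have $\beta_0\le\|v\|$ and

$$
\beta_k\le\tfrac12\beta_{k-1}+2^{-k}\|v\| .
$$

Hence $\beta_k\le(k+1)2^{-k}\|v\|$. ∎

## Appendix D: Proof of Theorem 3

### 1. Lower bound

Assume $T_{\rm s}<\infty$ and fix $T>T_{\rm s}$. Let $v,v'$ be aligned and sufficiently close. Start the run for $v$ at any equilibrium for $v'$, and compare it with the run that stays at that equilibrium. By Lemma 2, its limit lies within $G$-distance $\sqrt{2T}\|v-v'\|$ of its start. Thus every solution pair $(u',g')$ for $v'$ has a solution pair $(u,g)$ for $v$ with

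$$
\|u-u'\|\le L_u\|v-v'\|,\qquad\|g-g'\|\le L_g\|v-v'\|,\qquad L_uL_g=2T\sqrt\kappa.\tag{24}
$$

Take a vertex $x^\circ$, an edge direction $e$ and a facet $\mathcal F$ with unit outer normal $\nu^1$ such that $\langle\nu^1,e\rangle=-\delta$. Let $x^1=x^\circ+se$, with $s>0$, lie on the edge. Choose a solution pair $(u^\circ,g^\circ)$ for $x^\circ$. Take $u^1$ from a pair for $x^1$, and $g^1$ from a pair for $x^\circ+\nu^1$. Then

$$
\langle u^1-u^\circ,g^1-g^\circ\rangle=-s\delta.\tag{25}
$$

Only coordinates in $\mathcal J=\{j:u_j^1\ne u_j^\circ,\ g_j^1\ne g_j^\circ\}$ contribute to (25).

*Primal estimate.* Let $u$ come from a pair for a point of $\mathcal F$. By Lemma 1, both $g^\circ$ and $g^1$ are subgradients at both $u$ and $u^\circ$. Monotonicity of each $\partial h_j$ forces $u_{\mathcal J}=u^\circ_{\mathcal J}$.

Choose such a $u$ for a point $x$ in the relative interior of $\mathcal F$. Then $((1-\eta)u+\eta u^1,\ g^\circ)$ is a solution pair for $(1-\eta)x+\eta x^1$. For small $\eta>0$, this point is at distance $\eta s\delta$ from a point of $\mathcal F$. Both points lie in $\mathcal X$, so (24) applies. Restricting it to $\mathcal J$ gives

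$$
\|(u^1-u^\circ)_{\mathcal J}\|\le L_us\delta .
$$

*Dual estimate.* Let $\mathcal N$ be the normal cone of the edge, which spans $e^\perp$. Let $g$ come from a pair for a point of $x^\circ+\mathcal N$. By Lemma 1, both $g$ and $g^\circ$ are subgradients at both $u^\circ$ and $u^1$. Hence $g_{\mathcal J}=g^\circ_{\mathcal J}$.

Choose such a $g$ for $x^\circ+\nu$, with $\nu$ in the relative interior of $\mathcal N$. Then $(u^\circ,\ (1-\eta)g+\eta g^1)$ is a solution pair for $x^\circ+(1-\eta)\nu+\eta\nu^1$. For small $\eta$, this point is at distance $\eta\delta$ from a point of $x^\circ+\mathcal N$. Both points project to $x^\circ$, so (24) gives

$$
\|(g^1-g^\circ)_{\mathcal J}\|\le L_g\delta .
$$

The two estimates and (25) give $s\delta\le2T\sqrt\kappa\,s\delta^2$. Letting $T\downarrow T_{\rm s}$ proves (i).

### 2. A bound on the multipliers

Fix a vertex. Let $n_j$ be the unit outer normals of the facets through it, and let $\mathcal N=\operatorname{cone}\{n_j\}$. Given $z\succeq0$ with $\nu=\sum z_jn_j$, and given $\nu'\in\mathcal N$, we seek a nearby $z'\succeq0$ with $\nu'=\sum z_j'n_j$.

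If the vertex is simple, pair $\nu-\nu'$ with the edge that leaves facet $j$. This gives $|z_j-z'_j|\le\|\nu-\nu'\|/\delta$ for each of the $K$ facets.

In general, we use an exchange argument like that of Garber and Hazan [18]. For a face $\mathcal G$ of $\mathcal N$, choose at most $K$ unit edge directions spanning the conjugate face of the tangent cone, and let $e_{\mathcal G}$ be their sum. Then

$$
\|e_{\mathcal G}\|\le K,\qquad e_{\mathcal G}\perp\mathcal G,\qquad\langle n_j,e_{\mathcal G}\rangle\le-\delta\quad\text{for } n_j\notin\mathcal G .
$$

Write $z'-z=z^+-z^-$ in positive and negative parts, and choose $z'$ to minimize $\|z^-\|_1$. Let $\mathcal G$ be the smallest face containing $\nu^+=\sum z_j^+n_j$.

If $z^-_j>0$, then $n_j\notin\mathcal G$. Otherwise $\nu^+-\eta n_j\in\mathcal N$ for small $\eta>0$, and representing $\nu^+$ with weight at least $\eta$ on $n_j$ would reduce $\|z^-\|_1$. Pairing $\nu-\nu'$ with $e_{\mathcal G}$, and $\nu^+$ with $e_{\{0\}}$, now gives

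$$
\delta\|z^-\|_1\le K\|\nu-\nu'\|,\qquad\delta\|z^+\|_1\le K\big(\|\nu-\nu'\|+\|z^-\|_1\big).
$$

Thus $\|z-z'\|\le3K^2\delta^{-2}\|\nu-\nu'\|$.

After scaling the rows to norm $1/\sqrt P$, both cases give the following bound for the rows at one vertex:

$$
\operatorname{dist}\big(z,\{z'\succeq0:C^Tz'=\nu'\}\big)\le L_0\|C^Tz-\nu'\|\qquad(z\succeq0,\ \nu'\in\mathcal N).\tag{26}
$$

### 3. Upper bound

Let $\tau=1/(3L_0^2)\le1/3$. We have $\|C\|_2\le1$ and $\|(x,r)\|_H^2=\|x\|^2+\|Cx+r\|^2/\tau$. Hence

$$
\tfrac13\mathbf I\preceq H\preceq(1+2/\tau)\mathbf I ,
$$

and $\kappa\le21L_0^2$.

Suppose first that all facets pass through one vertex. Start at an equilibrium for $v'$, and put $\Delta=\|v-v'\|$ and $\nu^\star=v-\Pi(v)$. The set of optimal multipliers is $\mathcal Z=\{z\succeq0:C^Tz=\nu^\star\}$. By (7) and (23),

$$
z^k\succeq0,\qquad\nu^k\triangleq C^Tz^k=-y_1^k=\omega^{k-1}-x_1^k,\qquad\alpha_k\triangleq\|\omega^k-v\|=2^{-k}\Delta .
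$$

Apply (8) against an equilibrium with multiplier $z^\star\in\mathcal Z$. Using $x_1^k-\Pi(v)=(\omega^{k-1}-v)-(\nu^k-\nu^\star)$, we obtain

$$
\tau\|z^k-z^\star\|^2+\|\nu^k-\nu^\star\|^2\le\tau\|z^{k-1}-z^\star\|^2+\alpha_{k-1}^2 .
$$

Let $D_k=\sqrt\tau\operatorname{dist}(z^k,\mathcal Z)$. By (26), $3D_k^2\le\|\nu^k-\nu^\star\|^2$ and $D_0\le\Delta$. With $\beta_k$ as in Appendix C, we also have $\beta_0\le\Delta$. Therefore

$$
\begin{gathered}
D_k\le\tfrac12(D_{k-1}+\alpha_{k-1}),\qquad\|\nu^k-\nu^\star\|\le D_{k-1}+\alpha_{k-1},\\
\beta_k\le\tfrac12\big(\beta_{k-1}+\alpha_{k-1}+2\|\nu^k-\nu^\star\|\big).
\end{gathered}
$$

Summing these in turn gives

$$
\sum_{k\ge0}D_k\le4\Delta,\qquad\sum_{k\ge1}\|\nu^k-\nu^\star\|\le6\Delta,\qquad\sum_{k\ge0}\beta_k\le16\Delta .
$$

Hence $\sum_{k\ge1}\epsilon_k(v)\le8\Delta$. The recursions also give $D_k\le\Delta$, and therefore $\|x_1^k-\Pi(v')\|\le4\Delta$.

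Now let $\mathcal X$ be general. If a set of facets has no common point, then the largest of their slacks has a positive minimum over $\mathcal X$, since this minimum is the value of a linear program. So, for small $\rho$, the facets whose hyperplanes lie within $4\rho$ of any given point of $\mathcal X$ share a vertex.

Apply this at $\Pi(v')$ with $\Delta\le\rho$, and run the method with only the facets through that vertex. The initial multiplier is supported on those facets. The iterates $x_1^k$ and the solution of this reduced problem stay within $4\rho$ of $\Pi(v')$, so they satisfy all other inequalities strictly. With zero multipliers on the other rows, they are also the iterates and the solution for $\mathcal X$. Hence $T_{\rm s}\le8$. ∎
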